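# Learnability and Strict Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tesar and Smolensky (1998) proved that strict domination makes constraint rankings efficiently learnable, and suggested that learnability might explain why grammars are totally ranked. This article proves a converse. It considers all theories of constraint interaction in which harmonic ordering is total, violations are costly, and shared marks cancel, and in which constraints can be renamed, omitted, or left inactive. Call such a theory tractable if one can decide in polynomial time whether it accounts for a given set of winner/loser pairs. Assuming the Exponential Time Hypothesis, every tractable theory either accounts for exactly the same data as Harmonic Grammar or obeys strict domination outside strata of bounded size. Both possibilities occur, the second for every bound. If a theory also lets any relation between two constraints be repeated, then it is Optimality Theory, or it is equivalent to Harmonic Grammar, or its consistency problem is NP-hard. Among these theories, unless P = NP, only Optimality Theory has an efficient learner that stays within the theory and whose errors are bounded by a function of the number of constraints.

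*Keywords:* Optimality Theory, Harmonic Grammar, learning, strict domination, computational complexity

---

Why should constraints interact by strict domination? There are many alternatives. Constraints might tie and pool their marks, gang up in limited ways, or carry weights from some restricted scale. Optimality Theory (OT; Prince and Smolensky 2004) excludes all of these, and Harmonic Grammar (HG; Legendre, Miyata, and Smolensky 1990) admits every weighting. Infinitely many theories lie between the two.

Tesar and Smolensky (1998; henceforth, T&S) showed that a ranking of $N$ constraints can be learned from at most $N(N-1)/2$ informative winner/loser pairs. They attributed this to strict domination. They left open whether their approach extends to hierarchies with ties, and they speculated that the requirement of total ranking might itself follow from learnability (T&S:sec. 4.1). The speculation lost force when HG turned out to be learnable too (Pater 2008, Potts et al. 2010). With both ends of the range learnable, learnability seemed to say little about the choice of a theory.

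This article shows that it says a great deal. Under the principles of section 1 and standard complexity assumptions, a tractable theory must either confine trade-offs to groups of constraints of bounded size or admit every finite pattern that HG admits. If relations between constraints can be repeated, the bound must be one. Such a theory cannot admit a single gang effect without admitting them all, and it cannot exclude a single HG pattern without being OT.

Section 1 defines the space of theories and the learning problem. Section 2 presents the classification, and section 3 gives conditions that single out OT. Section 4 treats larger hypothesis spaces, T&S's open question, the limits of the results, and earlier work. Section 5 concludes. All proofs are in the appendix.

## 1 Learnability and Constraint Interaction

### 1.1 Grammars

Fix a finite nonempty set of constraints. The *profile* of a candidate lists the number of marks that each constraint assesses it.

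(1) *Grammar*

A grammar is an ordering of all profiles by Harmony, with three properties.

a. *Ordering.* The ordering is transitive and any two profiles are comparable. Ties are permitted.

b. *Mark Cancellation.* Adding the same marks to two profiles does not affect their comparison.

c. *Markedness.* Adding a mark makes a profile less harmonic.

Total rankings satisfy (1). So do HG grammars, which compare sums of marks under positive weights, and T&S's stratified hierarchies, which pool the marks within each stratum.

By Mark Cancellation, a winner/loser pair is summarized by an integer vector, the loser's profile minus the winner's. Call this vector a *datum*. A grammar *explains* the datum if it makes the winner strictly more harmonic. Data are *binary* if all entries are $-1$, $0$, or $1$, as they are when no candidate violates any constraint twice.

Although (1) mentions neither ranks nor weights, every grammar has strata.

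(2) *Strata and width*

Two constraints belong to the same *stratum* if, for each of them, some number of its marks is worse than one mark of the other. The *width* of a grammar is the size of its largest stratum.

Between constraints in different strata, domination is strict. The grammars of width 1 are exactly the total rankings. Two constraints in the same stratum have a finite positive *ratio*, the rate at which their marks are exchanged.

### 1.2 Theories

A theory says which grammars are possible. It *explains* a finite set of data if a single one of its grammars explains them all.

(3) *Theory of constraint interaction*

A theory is a nonempty collection of grammars, on finite constraint sets, that satisfies three principles.

a. *Neutrality.* Renaming the constraints of a possible grammar gives a possible grammar.

b. *Restriction.* Restricting a possible grammar to some of its constraints gives a possible grammar.

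c. *Inactivity.* If the theory explains some data, it also explains any finite set obtained by supplying those data with marks from a new constraint.

Neutrality and Restriction say that the mode of interaction does not depend on the content of the constraints, or on the presence of constraints that assess no marks. Inactivity says that a language can make a constraint too weak to affect a given body of data. This is the usual way of reconciling a universal constraint set with languages that show no effect of some of its members.

One further principle will be assumed only where it is mentioned.

(4) *Repetition*

If $g$ is a possible grammar on two constraints $C,C'$, then for every $m$ there is a possible grammar on $C,C'_1,\dots,C'_m$ whose restriction to each pair $C,C'_i$ is a copy of $g$.

A theory with Repetition sets no quota on how many constraints may stand in a given relation to another. Table (5) gives examples. The width of a theory is the supremum of the widths of its grammars.

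(5) *Some theories*

| Possible grammars | Width | Repetition |
|---|---|---|
| a. Total rankings (OT) | 1 | yes |
| b. Stratified hierarchies | unbounded | yes |
| c. Strata with integer weights from 1 to 100 inside each | unbounded | yes |
| d. Weights that are powers of 2 | unbounded | yes |
| e. Weights that are distinct powers of 2 | unbounded | no |
| f. All positive weights (HG) | unbounded | yes |

HG explains every finite data set that any theory explains. A theory is *HG-equivalent* if it explains exactly the same finite data sets as HG. None of (5b–e) is HG-equivalent, since none can give two constraints a ratio between 1.002 and 1.003.

### 1.3 The Learning Problem

As in T&S, the learner is given full structural descriptions and must work for any set of constraints. The least that can be asked is a solution to (6).

(6) *The consistency problem for a theory*

Given a finite table of data, decide whether the theory explains it.

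A theory is *tractable* if this problem can be solved in polynomial time.

An *error-driven learner* is a deterministic procedure that holds a grammar and revises it only on meeting a datum that the grammar fails to explain. It may remember earlier data. It is *efficient* for a theory if, on data that the theory explains, its time per datum and its number of errors are polynomial in the number of constraints and the largest violation count. It is *proper* if all its hypotheses belong to the theory. An efficient proper learner solves (6) for bounded violation counts: cycle through the table until the errors stop or the bounds are exceeded. All the lower bounds for (6) below use bounded counts, so they apply to such learners.

Some results assume that P ≠ NP or that RP ≠ NP. Others use two standard hypotheses about formulas in $n$ variables (Impagliazzo and Paturi 2001). The *Exponential Time Hypothesis* (ETH) says that for some $c>0$, 3SAT cannot be solved in time $O(2^{cn})$. The *Strong Exponential Time Hypothesis* (SETH) implies that for no $\varepsilon>0$ can satisfiability of CNF formulas be decided in time $2^{(1-\varepsilon)n}$ times a polynomial. Each implies P ≠ NP.

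## 2 The Classification

Let $\mathcal W_k$ be the theory consisting of all grammars of width at most $k$. Thus $\mathcal W_1$ is OT.

(7) *Theorem: Classification*

a. Assuming ETH, every tractable theory is HG-equivalent or is contained in $\mathcal W_k$ for some $k$.

b. HG and all the theories $\mathcal W_k$ are tractable, and no $\mathcal W_k$ is HG-equivalent.

Hence, assuming ETH, a theory is contained in a tractable theory more restrictive than HG if and only if its width is bounded.

### 2.1 The Idea

Consider two data over four constraints.

(8) *A forced choice*

| | $Z$ | $L_1$ | $L_2$ | $L_3$ |
|---|---|---|---|---|
| First datum | 3 | −2 | −2 | −2 |
| Second datum | −1 | 2 | 2 | 2 |

OT rejects (8) at once, because every constraint prefers a loser somewhere and none can be ranked first. HG accepts (8) without choosing among the $L_i$, since each can receive a third of the weight of $Z$. A stratified hierarchy explains (8) just when its top stratum contains $Z$ and exactly one $L_i$. It must choose, and the data do not say how.

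In this way intermediate theories reintroduce the disjunctions that Constraint Demotion avoids. The difficulty is to show that this happens whichever weightings a theory omits. There are two cases.

### 2.2 Crowded Theories

A theory is *crowded* if its grammars can contain arbitrarily many constraints whose pairwise ratios are at most 2. Such a theory can make any chosen constraints nearly equal in strength and leave the others inactive. It can therefore express a solution to a large system of choices like (8).

A learner can avoid those choices only by spreading weight thinly over the alternatives. So the data are made to include additional constraints that record running totals: the weight of the first alternative, of the first two, and so on. When the weight is spread thinly, these constraints form a ladder with closely spaced rungs. Any desired weighting can be approximated by selecting rungs. By Restriction, a theory with arbitrarily fine ladders is HG-equivalent. Every other crowded theory must commit to the choices, and its consistency problem is NP-hard.

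### 2.3 Uncrowded Theories

In an uncrowded theory, such as (5e), strengths fall off geometrically, so a few constraints carry nearly all the weight. Weight cannot be spread thinly at all. If a stratum can contain $k$ constraints, the learner must search for a small group that works together. This search can encode the satisfiability of a formula in $n$ variables using about $2^{n/k}$ constraints. A single polynomial bound for all $k$ would contradict ETH.

### 2.4 Demotion with Wider Strata

Recursive Constraint Demotion (Tesar and Smolensky 1993) repeatedly installs constraints that prefer no remaining loser, and discards the data they decide. The procedure for $\mathcal W_k$ installs a weighted combination that prefers no remaining loser. The combination may use any constraints already installed, but at most $k$ new ones. Any such choice is safe, so there is no backtracking. For a table of $s$ bits, the time is $s^{k+O(1)}$.

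## 3 Singling Out Strict Domination

### 3.1 Running Time

Under SETH, the exponent just obtained is correct up to an additive constant.

(9) *Theorem: The cost of width*

Assume SETH. If a theory is not HG-equivalent and has a grammar of width at least $k\ge2$, its consistency problem cannot be solved in time $O(s^{k-\varepsilon})$ for any $\varepsilon>0$.

Consistency for OT can be decided in essentially linear time (Eisner 2000). So under SETH, OT is the only theory more restrictive than HG whose consistency problem can be solved in time $O(s^{2-\varepsilon})$. This conclusion does not use Repetition.

### 3.2 The Number of Errors

With Repetition, a single stratum of size two makes a theory crowded.

(10) *Theorem: Two theories*

Let $\mathcal T$ be a theory satisfying Repetition.

a. $\mathcal T$ is OT, or $\mathcal T$ is HG-equivalent, or the consistency problem for $\mathcal T$ is NP-hard even on binary data.

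b. Assume P ≠ NP. Then $\mathcal T$ has an efficient proper error-driven learner whose errors are bounded by a function of the number of constraints alone if and only if $\mathcal T$ is OT.

Part (b) is the converse of T&S's theorem. Among theories with Repetition, the kind of guarantee that they proved for OT holds of nothing else.

## 4 Issues for the Classification

### 4.1 Larger Hypothesis Spaces

T&S observe that a learner may profit from hypotheses that Universal Grammar does not allow. Could an intermediate theory be learned in a somewhat larger space? For crowded theories, the space must be essentially all of HG.

Call a grammar *$\delta$-graded* if it has a constraint $Z$ such that every number in $[0,1]$ is within $\delta$ of the ratio of some constraint to $Z$. These are the ladders of section 2.2. In (11), an algorithm may return any grammar satisfying (1), in any form that permits comparisons in polynomial time.

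(11) *Theorem: Fine gradations are unavoidable*

Let $\mathcal T$ be crowded, and fix $\delta,\gamma>0$.

a. Unless P = NP, no polynomial-time algorithm, given binary data that $\mathcal T$ explains, always returns a grammar that explains them and is not $\delta$-graded.

b. Suppose data are drawn independently from an arbitrary distribution on a finite set that $\mathcal T$ explains. Unless RP = NP, no randomized algorithm, polynomial in the number of constraints and the largest count, is guaranteed to return with probability at least $2/3$ a grammar that is not $\delta$-graded and has accuracy at least $1/2+\gamma$.

Accuracy here is the probability of explaining a fresh datum. Thus a learner without fine gradations of strength cannot even guarantee a fixed advantage over chance.

### 4.2 Stratified Hierarchies

T&S asked whether Constraint Demotion can be extended to all languages generated by stratified hierarchies. That theory is crowded. Its ratios are $0$, $1$, and $\infty$, so none of its grammars is $1/4$-graded. By (11a), unless P = NP, no efficient learner whose hypotheses are stratified hierarchies can learn these languages. Adding any fixed finite scale of weights does not help. Nor does showing the learner all optimal outputs, since the hard instances have two candidates per input and a unique winner. Learners with unrestricted numerical hypotheses are not excluded.

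### 4.3 Limits of the Results

The theorems concern worst-case procedures that work for arbitrary constraints. A particular substantive constraint set may be easier. The lower bounds do carry over to general procedures for learning from overt forms, of which fully visible structure is a special case.

Inactivity cannot be dropped. Weightings with all ratios at most 2 form a collection that is tractable by linear programming, has unbounded width, and is not HG-equivalent. Repetition cannot be dropped from (10a), as $\mathcal W_2$ shows, unless P = NP. Probabilistic grammars fall outside (1), and local conjunctions are covered only when counted as constraints in their own right.

Two questions remain open. Theorem (7) does not say which individual subtheories of $\mathcal W_k$ are tractable for $k\geq 2$. And (11) is not proved for uncrowded theories of unbounded width.

### 4.4 Earlier Work

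Previous comparisons have concerned OT and HG themselves. The two have the same Vapnik–Chervonenkis dimension on winner/loser pairs (Riggle 2009, Bane, Riggle, and Sonderegger 2010), and Magri (2013) transfers algorithms from HG to OT. Enguehard, Flemming, and Magri (2018) argue for strict domination by comparing generalization error on OT and HG targets. Fishburn (1975) characterizes lexicographic orders using an axiom of noncompensation. In (10), noncompensation is a conclusion. I know of no earlier classification of the theories between OT and HG.

The closest hardness result is Pitt and Valiant's (1988) theorem that threshold functions with weights 0 and 1 cannot be learned properly unless RP = NP. It concerns one hypothesis class, whereas (11) concerns all classes of grammars without fine gradations. Two results on constraint satisfaction anticipate the outcome. Bodirsky, Jonsson, and von Oertzen (2012) show that a form of convexity is necessary for tractable semialgebraic extensions of linear programming. Barto et al. (2021) exhibit a finite promise problem that has a tractable numerical relaxation but no tractable finite one, unless P = NP.

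Several tools are borrowed. Lemma (13) is Hölder's (1901) construction of magnitudes. Decoding a labeling from heavy coordinates is standard in hardness of approximation. The tests in (29) are a constant-gap version of the construction of Lin (2019), which builds on Feige 1998.

## 5 Summary and Conclusions

That OT and HG are both learnable does not make learnability neutral about constraint interaction. Under principles (1) and (3), and assuming ETH, every tractable theory more restrictive than HG obeys strict domination outside strata of bounded size. Under SETH, each increase in that size raises the exponent of the running time. With Repetition, and assuming only P ≠ NP, the tractable theories are OT and the equivalents of HG, and only OT has an efficient proper learner with errors bounded in the number of constraints. Within these assumptions, learnability does explain total ranking, as T&S suggested it might.

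## Appendix: Definitions and Proofs

Section A.1 extracts weights from an arbitrary grammar. Section A.2 treats bounded width, section A.3 crowded theories, and section A.4 uncrowded theories. Section A.5 derives the theorems stated in the text.

### A.1 Leading Weights

(12) **Def.** Identify each constraint in a set $S$ with its unit vector in $\mathbb Z^S$. Given a grammar, write $x\ge y$ if $x$ is no more harmonic than $y$, and $x>y$ if it is strictly less harmonic. Mark Cancellation extends this uniquely to a translation-invariant total preorder on $\mathbb Z^S$. Every constraint satisfies $C>0$, and a datum $x$ is explained just when $x>0$. The *ratio* of $C$ to $C'$ is
$$\rho(C,C')=\sup\{p/q:\ p\ge0,\ q\ge1 \text{ integers},\ qC\ge pC'\}.$$

Inequalities between vectors can be added, and $nx>0$ is equivalent to $x>0$ for integers $n\ge1$.

(13) **Lemma** Let $F$ be a finite nonempty set of vectors, all $>0$ in a grammar. There is a real linear function $\omega$ on $\mathbb R^S$ that is nonnegative on $F$ and has maximum 1 there, and such that for every integer combination $x$ of members of $F$, $\omega(x)>0$ implies $x>0$. Consequently, for such $x$, $x\ge0$ implies $\omega(x)\ge0$.

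*Proof* Let $z$ be a greatest member of $F$, and let $G$ be the group that $F$ generates. Each $x\in G$ lies between two integer multiples of $z$. Let $p(x)$ be the largest integer with $p(x)z\le x$. Then
$$p(x)+p(y)\le p(x+y)\le p(x)+p(y)+1.$$
Hence $\omega(x)=\lim_n p(nx)/n$ exists and is additive on $G$. It equals 1 at $z$ and lies in $[0,1]$ on $F$. If $x\le0$, then $p(nx)\le0$ for all $n$, so $\omega(x)\le0$. Since $G$ is a subgroup of $\mathbb Z^S$, $\omega$ extends linearly to $\mathbb R^S$. □

(14) **Def.** When $F$ is a set of constraints, the values of $\omega$ are the *leading weights* on $F$.

Two facts follow by applying (13) to vectors $qC-pC'$. First, $\rho(C,C')=\omega(C)/\omega(C')$ unless both weights are zero. Second, the constraints with positive weight are exactly the members of $F$ in one stratum.

(15) **Lemma** A theory of width 1 is OT.

*Proof* In a grammar of width 1, just one constraint $C$ has positive leading weight on $S$. By (13), $C$ decides every comparison in which it distinguishes the candidates. Restricting to the other constraints and repeating shows that the grammar is a total ranking. By Restriction, Inactivity, and Neutrality, the theory has a grammar on every constraint set, and by Neutrality it has all the rankings of that set. □

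(16) **Lemma** HG explains every finite set $\mathcal D$ that some grammar explains.

*Proof* All members of $\mathcal D\cup S$ are $>0$, so no nontrivial combination of them with nonnegative integer coefficients is the zero vector. Since they are integer vectors, the same holds for nonnegative real coefficients. By Gordan's theorem of the alternative, some linear function is positive on all of them. Its values on $S$ are the required weights. □

(17) **Def.** A finite data set $\mathcal D$ is *flat* if there is a nonempty set $A$ of constraints with $\sum_{C\in A}x_C\ge1$ for every $x\in\mathcal D$. *Crowded* and *$\delta$-graded* are as defined in sections 2.2 and 4.1.

(18) **Lemma** A theory that has a $\delta$-graded grammar for every $\delta>0$ is HG-equivalent.

*Proof* Let weights $w$ explain $\mathcal D$. By scaling and perturbing, take the weights to be distinct and in $(0,1)$. Choose $\delta$ so that they are more than $2\delta$ apart, and so that moving each by at most $\delta$ preserves all the inequalities $w\cdot x>0$.

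Take a $\delta$-graded grammar of the theory, with reference constraint $Z$. For each $C$, choose a constraint $C^*$ with $|\rho(C^*,Z)-w_C|\le\delta$. The chosen constraints are distinct. Their ratios to $Z$ are finite, so $Z$ has positive leading weight on the set consisting of them and $Z$. Their leading weights are therefore proportional to these ratios. By (13), the restriction to the chosen constraints explains a renamed copy of $\mathcal D$. The other inclusion is (16). □

(19) **Lemma** A crowded theory explains every flat data set.

*Proof* Let $A$ witness that $\mathcal D$ is flat, and let $b\geq 1$ bound $\sum_C|x_C|$ for $x\in\mathcal D$. On a set of constraints with pairwise ratios at most 2, all leading weights lie in $[1/2,1]$. If the set is large enough, $|A|$ of the weights lie in an interval $[c,c+1/(4b)]$ with $c\ge1/2$. Restrict to these constraints and rename them as $A$. The $A$-part of each datum has weighted sum at least $c-1/4>0$, so it is explained. Add the remaining constraints one at a time by Inactivity. □

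### A.2 Bounded Width

The collection $\mathcal W_k$ is a theory. Neutrality and Restriction are immediate, and a new constraint can be placed alone in a bottom stratum.

(20) **Def.** *Demotion with width $k$.* Start with $U=S$ and $\mathcal R=\mathcal D$. While $U\cup\mathcal R$ is nonempty:

1. Find a set $A\subseteq U$ with $|A|\le k$, and a linear function $\lambda$ that is zero on $U\setminus A$, nonnegative on $A\cup\mathcal R$, and has sum 1 over $A\cup\mathcal R$. If there is none, reject.
2. Record $\lambda$, and delete from $U$ and $\mathcal R$ every member on which it is positive.

Return the ordering in which the sign of $x$ is that of the first nonzero recorded value $\lambda(x)$, with a tie if all are zero.

(21) **Theorem** If $\mathcal W_k$ explains $\mathcal D$, procedure (20) returns a grammar of $\mathcal W_k$ that explains it. Otherwise it rejects. It runs in time $s^{k+O(1)}$.

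*Proof* Each round deletes something, and requires at most $(|S|+1)^k$ linear programs whose coefficients come from the original table. Linear programming takes polynomial time, which gives the bound.

Suppose an ordering is returned. Each constraint and each datum has value zero until the round in which it is deleted, and a positive value in that round. So the ordering is a grammar explaining $\mathcal D$. If $C$ is deleted before $C'$, then $C>nC'$ for all $n$. Each stratum is therefore deleted within one round and has at most $k$ members.

Conversely, suppose a grammar of width at most $k$ explains $\mathcal D$. In any round, apply (13) to that grammar with $F=U\cup\mathcal R$. Constraints in $U$ with positive $\omega$ share a stratum, so there are at most $k$ of them. They can serve as $A$, with a multiple of $\omega$ as $\lambda$. The procedure therefore never rejects. □

### A.3 Crowded Theories

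A *Label Cover instance* $\Phi$ consists of a bipartite graph, a label set $\{1,\dots,R\}$, and a map $\pi_e$ from labels to labels for each edge $e=(v,u)$, where $v$ is on the left. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The instance is *satisfiable* if some labeling satisfies every edge.

(22) **Theorem** (Arora et al. 1998, Raz 1998) For every $\sigma>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\sigma$ of the edges.

Fix $0<\delta\le1$. Put $\sigma=\delta/3$ and $M=\lceil8/\delta\rceil$, and take $R$ from (22).

(23) **Def.** The constraint set $S_\Phi$ contains a constraint $Z$, a constraint $L_{w,a}$ for every vertex $w$ and label $a$, and a constraint $P_{v,j}$ for every left vertex $v$ and label $j$. The *balance vectors* are
$$Z-\sum_a L_{w,a},\qquad P_{v,j}-\sum_{a\le j}L_{v,a},\qquad L_{u,b}-\sum_{a:\,\pi_e(a)=b}L_{v,a},$$
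for all vertices $w$, all $v$ and $j$, and all edges $e=(v,u)$ and labels $b$. A grammar on $S_\Phi$ is *balanced* if its leading weights on $S_\Phi$ satisfy $|\omega(E)|\le\omega(Z)/M$ for every balance vector $E$.

Each balance vector has at most $R+1$ nonzero entries, all $\pm1$. The first two kinds show that every constraint has weight at most $\omega(Z)+2\max_E|\omega(E)|$. Thus every grammar on $S_\Phi$ satisfies
$$1\le\omega(Z)+2\max_E|\omega(E)|. \tag{$*$}$$
In particular, $\omega(Z)>0$ in a balanced grammar.

If $\ell$ satisfies every edge, let $A_\ell$ consist of $Z$, all $L_{w,\ell(w)}$, and all $P_{v,j}$ with $j\ge\ell(v)$. The entries of every balance vector sum to zero over $A_\ell$.

(24) **Lemma** From a balanced grammar that is not $\delta$-graded, one can compute, with polynomially many comparisons, a labeling that satisfies at least a fraction $\sigma$ of the edges.

*Proof* For each left vertex $v$, choose $\ell(v)$ so that $L_{v,\ell(v)}$ is greatest among the $L_{v,a}$. Give each right vertex the label that occurs most often among the values $\pi_e(\ell(v))$ on its edges.

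Rescale the leading weights so that $\omega(Z)=1$. Weights are then ratios to $Z$, and $|\omega(E)|\le\delta/8$ for all balance vectors.

Suppose that for some left vertex $v$, every $L_{v,a}$ has weight at most $\delta/2$. The partial sums $\sum_{a\le j}\omega(L_{v,a})$ begin at no more than $\delta/2$, increase by at most $\delta/2$ at each step, and end at no less than $1-\delta/8$. Every number in $[0,1]$ is within $\delta/2$ of one of them, and hence within $\delta$ of some $\omega(P_{v,j})$. The grammar would then be $\delta$-graded. Therefore $\omega(L_{v,\ell(v)})>\delta/2$ for every $v$.

Weights are nonnegative, so the third kind of balance vector gives
$$\omega(L_{u,\pi_e(\ell(v))})\ge 3\delta/8$$
for every edge $e=(v,u)$. The weights of the $L_{u,b}$ sum to at most $9/8$. Thus the edges at $u$ propose at most $3/\delta$ different labels, and the most frequent one satisfies at least a fraction $\delta/3$ of those edges. Summing over $u$ gives the result. □

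(25) **Def.** Put $m=2(R+2)M$. Replace each constraint $X\in S_\Phi$ by $3m$ copies, and add one new constraint $Y$. A *bundle* of $X$ is a sum of $m$ distinct copies of $X$. The data set $\mathcal D_\Phi$ consists of:

a. $Y+\tilde E$ and $Y-\tilde E$, whenever $\tilde E$ results from a balance vector by replacing each of its constraints with a bundle of that constraint;

b. $Y+B-B'$, whenever $B$ and $B'$ are disjoint bundles of the same constraint;

c. $Z'+Z''-Y$, whenever $Z'$ and $Z''$ are distinct copies of $Z$.

These data are binary. Since $m$ and $R$ are constants, they can be listed in polynomial time.

(26) **Lemma** If $\Phi$ is satisfiable, then $\mathcal D_\Phi$ is flat. For any $\Phi$, if a grammar explains $\mathcal D_\Phi$, then with polynomially many comparisons one can select a copy $X^*$ of each $X\in S_\Phi$ so that the restriction to the selected copies is balanced.

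*Proof* For the first claim, take $Y$ and all copies of members of $A_\ell$. Each datum has sum 1 over this set.

For the second, sort the copies of $X$ in increasing order and divide them into low, middle, and high bundles. Let $X^*$ be the least copy in the middle bundle. By (25b),
$$mX^*\ \le\ B_{\rm mid}\ \le\ B_{\rm high}\ <\ B_{\rm low}+Y\ \le\ mX^*+Y.$$
For a balance vector $E$, let $E^*$ use the selected copies and let $\tilde E$ use the middle bundles. Adding at most $R+1$ inequalities gives, for either sign,
$$\pm(mE^*-\tilde E)\ge-(R+1)Y.$$
By (25a), $\pm\tilde E>-Y$. By (25c), applied to two low copies, $Y<2Z^*$. Together these yield
$$\pm mE^*>-(R+2)Y>-2(R+2)Z^*.$$
Dividing by $2(R+2)$ gives $Z^*\pm ME^*>0$. By (13), the leading weights on the selected copies satisfy $|\omega(E^*)|\le\omega(Z^*)/M$. □

(27) **Lemma** Let $K=\lceil1/\gamma\rceil$. Draw a datum over $S_\Phi$ as
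$$x=Z+5M\sum_E r_EE,$$
where $E$ ranges over the balance vectors and the $r_E$ are independent and uniform on $\{-K,\dots,K\}$. If $\Phi$ is satisfiable, the set of possible data is flat. For any $\Phi$, a grammar with accuracy at least $1/2+\gamma$ is balanced.

*Proof* If $\Phi$ is satisfiable, every possible $x$ has sum 1 over $A_\ell$.

Let $\omega$ be the leading weights of a grammar, and suppose that $|\omega(E_0)|>1/(2M)$ for some $E_0$. The random variable $\tau=5M\sum_E r_E\,\omega(E)$ is symmetric about zero. With all coefficients but $r_{E_0}$ fixed, its possible values are more than 2 apart. Hence $\Pr[|\tau|\le1]\le1/(2K+1)$. An explained datum has $\omega(x)\ge0$, and so $\tau\ge-1$. The accuracy is therefore at most
$$\Pr[\tau\ge-1]\le\frac12+\frac1{4K+2}<\frac12+\gamma.$$
So a grammar with the stated accuracy has $|\omega(E)|\le1/(2M)$ for all $E$. By $(*)$, $\omega(Z)\ge1-1/M\ge1/2$, and the grammar is balanced. □

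(28) **Theorem** If a crowded theory is not HG-equivalent, its consistency problem is NP-hard on binary data.

*Proof* By (18), there is a $\delta\in(0,1]$ such that none of its grammars is $\delta$-graded. If $\Phi$ is satisfiable, the theory explains $\mathcal D_\Phi$, by (26) and (19). If the theory explains $\mathcal D_\Phi$, then by (26) and Restriction it has a balanced grammar. By (24), some labeling satisfies at least a fraction $\sigma$ of the edges. Apply (22). □

### A.4 Uncrowded Theories

Let $\mathcal T$ be uncrowded and have a grammar with $k\ge2$ constraints in one stratum. Let $u_1,\dots,u_k$ be the leading weights on those constraints, all of which are positive. Fix integers as follows:

- $b\geq1$, such that no grammar of $\mathcal T$ has $b+1$ constraints with pairwise ratios at most 2;
- $Q$, such that $Q\min_i u_i>\sum_i u_i$;
- $r$, such that $2^r>Q$.

Put $t=br$. These constants depend only on $\mathcal T$ and $k$.

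(29) **Def.** Let $\varphi$ be a CNF formula with $n\ge k$ variables and $c\ge1$ clauses. Divide the variables into $k$ blocks of size at most $\lceil n/k\rceil$. There is one constraint $C_{i,\alpha}$ for each block $i$ and each truth assignment $\alpha$ to that block.

A *test* is a pair $(I,f)$, where $I$ is a set of at most $t^2$ variables and $f$ maps each truth assignment on $I$ to a clause. The constraint $C_{i,\alpha}$ *passes* the test if there is an assignment $\beta$ on $I$, agreeing with $\alpha$ on their common variables, such that $\alpha$ makes some literal of $f(\beta)$ true.

For each test, $\mathcal D_\varphi$ contains the datum
$$Q\sum_{C\text{ passes}}C\ -\ \sum_{\text{all }C}C.$$

There are at most $k2^{\lceil n/k\rceil}$ constraints and at most $(n+1)^{t^2}c^{2^{t^2}}$ tests, and the entries are bounded by $Q$. The size of the table and the time to construct it are thus $2^{n/k}$ times a polynomial in the size of $\varphi$.

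(30) **Theorem** $\mathcal T$ explains $\mathcal D_\varphi$ if and only if $\varphi$ is satisfiable.

*Proof* Let a satisfying assignment have blocks $\alpha_1,\dots,\alpha_k$. Given a test $(I,f)$, let $\beta$ be the restriction of that assignment to $I$. Some $\alpha_i$ satisfies $f(\beta)$, so $C_{i,\alpha_i}$ passes. Give the $k$ constraints $C_{i,\alpha_i}$ the grammar with leading weights $u_i$. Restricted to them, each datum has weighted sum at least $Q\min_i u_i-\sum_i u_i>0$. By Inactivity, $\mathcal T$ explains $\mathcal D_\varphi$.

Conversely, let a grammar of $\mathcal T$ explain $\mathcal D_\varphi$. List its leading weights in decreasing order as $w_1,w_2,\dots$, padded with zeros, and let $W>0$ be their sum. By the choice of $b$, $w_{j+b}\le w_j/2$ for every $j$. Hence
$$\sum_{j>t}w_j\le2^{-r}W<W/Q.$$
By (13), the constraints passing any given test have total weight at least $W/Q$. So every test is passed by one of the first $t$ constraints in the list. Call these constraints *heavy*.

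For each two heavy constraints from the same block, choose a variable on which their assignments differ. Let $I$ be the set of chosen variables, so that $|I|\le t^2$. Each assignment $\beta$ on $I$ agrees with at most one heavy constraint from each block. Combine the assignments of these agreeing constraints, filling any remaining blocks arbitrarily, to obtain a total assignment $\alpha_\beta$.

Suppose $\varphi$ is unsatisfiable. Let $f(\beta)$ be a clause that $\alpha_\beta$ falsifies. Some heavy $C_{i,\alpha}$ passes $(I,f)$, by way of some $\beta$. Since $\alpha$ agrees with $\beta$, it is the $i$th block of $\alpha_\beta$. But $\alpha$ makes a literal of $f(\beta)$ true, a contradiction. □

### A.5 The Main Theorems

*Proof of (7).* (a) Let $\mathcal T$ be tractable and not HG-equivalent. ETH implies P ≠ NP, so $\mathcal T$ is uncrowded by (28). Suppose its consistency problem takes time $O(s^d)$, with $d\ge1$. If its width were unbounded, (30) would give, for every $k$, an algorithm for 3SAT running in time $2^{dn/k}$ times a polynomial. For large $k$ this contradicts ETH.

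(b) Consistency for HG is the linear program $w\cdot x\ge1$ for all $x\in\mathcal D\cup S$. For $\mathcal W_k$, use (21). Finally, the data $2C-C'$, for all distinct $C,C'$ among $k+1$ constraints, are explained by equal weights but force a stratum of size $k+1$. □

*Proof of (9).* If the theory is crowded, (28) excludes any polynomial bound. Otherwise take $\varepsilon<1$ without loss of generality. By (30), an $O(s^{k-\varepsilon})$ algorithm would decide CNF satisfiability in time $2^{(1-\varepsilon/k)n}$ times a polynomial, contradicting SETH. □

*Proof of (10).* (a) If $\mathcal T$ is not OT, then by (15) and Restriction it has a grammar on two constraints $C,C'$ in one stratum. Repetition gives arbitrarily many constraints $C'_i$ with the same finite positive ratio to $C$, and hence with ratio 1 to each other. So $\mathcal T$ is crowded, and (28) applies.

(b) For OT, run Constraint Demotion from a single stratum, using as hypothesis any total ranking that refines the current hierarchy. (On the need for refinements, see Boersma 2009.) A datum that causes no demotion is explained by every refinement, so every error causes a demotion. By T&S's theorem (65), at most $N(N-1)/2$ data cause demotions when all the data are consistent with a total ranking.

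Conversely, an efficient proper learner decides consistency on binary data in polynomial time. By (a), $\mathcal T$ is OT or is HG-equivalent. Suppose it is HG-equivalent, and consider two constraints $C,C'$. Maintain a nonempty open interval of weight ratios that explain all the data presented so far, starting with $(0,\infty)$. Choose a rational $p/q$ in the interval. The learner's hypothesis fails to explain at least one of $qC-pC'$ and $pC'-qC$. Present that datum. The learner errs, and a nonempty open interval remains. After any finite number of steps, HG explains the data, and therefore so does $\mathcal T$. Thus there is no error bound even for $N=2$. □

*Proof of (11).* We may assume $\delta\le1$. A grammar with a $\delta$-graded restriction is itself $\delta$-graded.

(a) Given $\Phi$, run the supposed algorithm on $\mathcal D_\Phi$, and compute a labeling by the procedures of (26) and (24). Reject if any step fails or exceeds its polynomial time bound. Otherwise, accept just when the labeling satisfies at least a fraction $\sigma$ of the edges. By (19), (26), and (24), every satisfiable instance is accepted. An instance with no such labeling is never accepted. By (22), P = NP.

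(b) Proceed in the same way with samples from (27). They can be generated in polynomial time, and their entries are polynomially bounded. By (19), (27), and (24), a satisfiable instance is accepted with probability at least $2/3$. An instance with no labeling satisfying a fraction $\sigma$ of the edges is never accepted. Hence RP = NP. □

## References

Arora, Sanjeev, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45:501–555.

Bane, Max, Jason Riggle, and Morgan Sonderegger. 2010. The VC dimension of constraint-based grammars. *Lingua* 120:1194–1208.

Barto, Libor, Jakub Bulín, Andrei Krokhin, and Jakub Opršal. 2021. Algebraic approach to promise constraint satisfaction. *Journal of the ACM* 68(4).

Bodirsky, Manuel, Peter Jonsson, and Timo von Oertzen. 2012. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science* 8(4).

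Boersma, Paul. 2009. Some correct error-driven versions of the Constraint Demotion algorithm. *Linguistic Inquiry* 40:667–686.

Eisner, Jason. 2000. Easy and hard constraint ranking in Optimality Theory: Algorithms and complexity. In *Finite-state phonology: Proceedings of the Fifth Workshop of the ACL Special Interest Group in Computational Phonology*, 22–33.

Enguehard, Émile, Edward Flemming, and Giorgio Magri. 2018. Statistical learning theory and linguistic typology: A learnability perspective on OT's strict domination. In *Proceedings of the Society for Computation in Linguistics* 1.

Feige, Uriel. 1998. A threshold of ln *n* for approximating set cover. *Journal of the ACM* 45:634–652.

Fishburn, Peter C. 1975. Axioms for lexicographic preferences. *Review of Economic Studies* 42:415–419.

Hölder, Otto. 1901. Die Axiome der Quantität und die Lehre vom Mass. *Berichte über die Verhandlungen der Königlich Sächsischen Gesellschaft der Wissenschaften zu Leipzig, Mathematisch-Physische Classe* 53:1–64.

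Impagliazzo, Russell, and Ramamohan Paturi. 2001. On the complexity of *k*-SAT. *Journal of Computer and System Sciences* 62:367–375.

Legendre, Géraldine, Yoshiro Miyata, and Paul Smolensky. 1990. Harmonic Grammar: A formal multi-level connectionist theory of linguistic well-formedness: Theoretical foundations. In *Proceedings of the Twelfth Annual Conference of the Cognitive Science Society*, 388–395.

Lin, Bingkai. 2019. A simple gap-producing reduction for the parameterized set cover problem. In *Proceedings of ICALP 2019*. arXiv:1902.03702.

Magri, Giorgio. 2013. HG has no computational advantages over OT: Toward a new toolkit for computational OT. *Linguistic Inquiry* 44:569–609.

Pater, Joe. 2008. Gradual learning and convergence. *Linguistic Inquiry* 39:334–345.

Pitt, Leonard, and Leslie Valiant. 1988. Computational limitations on learning from examples. *Journal of the ACM* 35:965–984.

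Potts, Christopher, Joe Pater, Karen Jesney, Rajesh Bhatt, and Michael Becker. 2010. Harmonic Grammar with linear programming: From linear systems to linguistic typology. *Phonology* 27:77–117.

Prince, Alan, and Paul Smolensky. 2004. *Optimality Theory: Constraint interaction in generative grammar*. Malden, Mass.: Blackwell. First circulated 1993.

Raz, Ran. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27:763–803.

Riggle, Jason. 2009. The complexity of ranking hypotheses in Optimality Theory. *Computational Linguistics* 35:47–59.

Tesar, Bruce, and Paul Smolensky. 1993. The learnability of Optimality Theory: An algorithm and some basic complexity results. Technical report CU-CS-678-93, University of Colorado, Boulder.

Tesar, Bruce, and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29:229–268.
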